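# Limits of specifiability for finite robot systems: sixteen profiles and a decidability dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot's task may be written in linear temporal logic (LTL) over its states, its actions and observations, or its information states. Sakçak, Shell and O'Kane asked which of seven combinations of expressibility can occur in finite systems, and reported that three cannot. We show that all seven occur. When inexpressible tasks are further divided into posable and non-posable ones, exactly 16 of the 27 resulting profiles occur. We then ask which combinations occur for a *given* finite system. Five of the seven questions are decidable. The other two are $\Sigma^0_1$-complete, even with one action and two observations. The main ingredient is an algorithm that decides, for any finite system, whether every LTL task in one grounding can be rewritten in another.

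## I. Introduction

A designer usually describes a task in terms of the world, whereas a robot has access only to what it has done and sensed. It therefore matters when a description of one kind can be exchanged for one of another kind.

Consider a sensorless robot beside a light switch. At each step it either flips the switch or waits. If the light starts off, then "eventually the light stays off" is a short LTL formula over states. The actions determine whether this task is achieved, but no LTL formula over actions expresses it, because LTL cannot count modulo two. If the initial position of the switch is unknown, then "flip at the first step" can be written over states and over actions. It cannot be written over the robot's knowledge of the state, which never changes.

Sakçak, Shell and O'Kane [1] introduced the framework for such questions. Their main result is a table with one row for each nonempty set of three groundings, stating whether some task is expressible in exactly that set. The switch contradicts two of the table's negative entries. This paper corrects and strengthens the table, always for finite systems.

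1. We determine all joint possibilities for posability and expressibility (Theorem 1).
2. We decide, for a given system, whether one grounding expresses every task that another does (Theorem 2).
3. We classify each of the seven rows as a decision problem about a given system (Theorems 3 and 4).

After related work (§II) and definitions (§III), we classify tasks (§IV), compare two groundings (§V), and compare three (§VI). The new table appears in §VII, and §VIII concludes.

## II. Related work

The model comes from [1], which builds on LaValle's information spaces [2]. The inability of LTL to count is classical [3]. Its lack of interpolation, and the connection with language separation, are surveyed in [4]. Place and Zeitoun's separation algorithm [5] decides whether *one given* formula can be moved to another grounding. Our questions quantify over all formulae.

The closest result to Theorem 2 is due to Cadilhac, Carton and Paperman [6]. They decide whether a rational function on finite words has star-free preimages of all star-free languages, a property that forces its domain to be star-free. We borrow their idea of comparing two copies of a machine on a common input. Our machines are letter-to-letter, but the words are infinite, and a translation need only be correct on feasible inputs. The feasible inputs need not form a star-free set. Our use of infinite linear orders as limits of words follows the viewpoint of van Gool and Steinberg [7].

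Theorem 3 is related to undecidability results for regular colourings and regular unions of components in automatic graphs [8], [9]. Its proof uses computation by single-letter changes, as in word reconfiguration [10], and the classical two-head check for Post's problem [11].

## III. Preliminaries

### A. Robot transition systems and groundings

**Definition 1 (System [1]).** A *system* $R=(X,U,f,h,Y,X_0)$ has finite nonempty sets of states $X$, actions $U$, observations $Y$, and initial states $X_0\subseteq X$. The sets $f(x,u)\subseteq X$ and $h(x,u,x')\subseteq Y$ are nonempty. For a *letter* $a=(u,y)$, write $x\xrightarrow{a}x'$ if $x'\in f(x,u)$ and $y\in h(x,u,x')$. A *trace* is an infinite path $x_1\xrightarrow{a_1}x_2\xrightarrow{a_2}\cdots$ with $x_1\in X_0$.

For $B\subseteq X$, let $Ba$ be the set of $a$-successors of members of $B$. The *I-states* of a trace are $\iota_0=X_0$ and $\iota_k=\iota_{k-1}a_k$. The three *groundings* view a trace as
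$$c_X=(x_1,x_2,\dots),\qquad c_H=(a_1,a_2,\dots),\qquad c_I=(\iota_1,\iota_2,\dots).$$
We call the action/observation sequence $c_H$ the *history*.

**Definition 2 (Tasks [1]).** A *task* is a set of traces. It is *posable* in a grounding if membership depends only on that view. It is *expressible* there if some LTL formula over that view holds on exactly those traces of $R$ that belong to the task.

The expressible tasks form Boolean algebras $\mathcal E_X,\mathcal E_H,\mathcal E_I$. The *row* of a task is the triple of bits recording membership in these algebras, in that order.

### B. Logical tools

A *word* is a linear order labelled by a finite alphabet. A *sentence* is a first-order sentence about the order and labels. We write $\cong$ for isomorphism, $\equiv$ for agreement on all sentences, and $\equiv_k$ for agreement up to quantifier rank $k$. The words $w^{\mathbb N}$, $w^{-\mathbb N}$ and $w^{\mathbb Z}$ repeat $w$ to the right, to the left, and both ways.

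Besides compactness, completeness and Craig interpolation for first-order logic, we use the following results.

- **(T1)** On $\mathbb N$-indexed words, LTL and sentences define the same languages (Kamp's theorem; see [12]).
- **(T2)** Monadic second-order logic over $(\mathbb N,<)$ is decidable and defines, effectively, the $\omega$-regular languages [13]. Decidability over $(\mathbb Z,<)$ follows.
- **(T3)** The relation $\equiv_k$ has finitely many classes, each definable, and is preserved by arbitrary ordered concatenations. For finite nonempty $w$ and $i,j\ge2^k$, we have $w^i\equiv_k w^j\equiv_k w^{\mathbb N}w^{-\mathbb N}$ [14]. In particular, $w^{\mathbb N}w^{\mathbb Z}\equiv w^{\mathbb N}$.
- **(T4)** Given two $\omega$-regular languages, it is decidable whether some sentence holds throughout the first and nowhere in the second [5, §§8–10].

## IV. Tasks

**Definition 3 (Profile).** In each grounding, give a task the grade N if it is not posable, P if it is posable but not expressible, and L if it is expressible. Order the grades by N < P < L. The *profile* lists the state, history and I-state grades.

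Formulae can always be moved *from* histories to any grounding in which the task is posable.

**Lemma 1.** *A history-expressible task is state-expressible if it is state-posable, and I-state-expressible if it is I-state-posable.*

*Proof.* For each pair $x,x'$ joined by an edge, fix a letter $a(x,x')$ on such an edge. Replacing every $a_k$ by $a(x_k,x_{k+1})$ gives a trace with the same states, so it preserves membership in a state-posable task. In a sentence defining the task over histories, replace each test "$a_k=a$" by "$a(x_k,x_{k+1})=a$", and apply (T1).

For I-states, fix a letter $a(B,B')$ taking $B$ to $B'$ whenever one exists. The letters $a(\iota_{k-1},\iota_k)$ generate the same nonempty I-states. By König's lemma they form the history of a trace. The same substitution applies. ∎

The following examples are sensorless and have two actions, so their letters are $0$ and $1$.

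- The *switch* has states $0,1$ and edges $x\xrightarrow{a}x+a\bmod2$. We call it $S_0$ when $X_0=\{0\}$ and $S_{01}$ when $X_0=\{0,1\}$.
- The *recorder* $Q$ has states $0,1$, edges $x\xrightarrow{a}a$, and initial state $0$.
- The system $O$ has one state.

Let First be the set of histories beginning with $1$. Let Even be the set with a finite, even number of $1$s. By (T3), no sentence decides the parity of $j$ on the words $u1^j0^{\mathbb N}$, for any fixed prefix $u$.

**Example 1 (Six profiles).** Disjoint unions below retain all initial states.

| System | Task | Profile | Reason |
|---|---|---|---|
| $S_{01}$ | First | LLN | The task says $x_1\ne x_2$. The I-state is constant. |
| $S_0$ | Even | LPL | "Eventually always $0$" works over states and I-states. |
| $S_{01}\times Q$ | Even | LPP | The switch must settle at its initial value. The I-states merely rename the letters. |
| $S_0\sqcup Q$ | Even | PPL | The I-states show the switch. State traces determine the history, but those in $Q$ merely copy it. |
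| $Q\sqcup O$ | First | NLL | The I-states show the letters. The state trace in $O$ shows nothing. |
| $O\sqcup O$ | Start in the first copy | LNN | Both copies allow every history. |

The first line contradicts Lemma 6 of [1]. The second contradicts its Lemma 5 and Corollary 2.

**Theorem 1.** *A profile $(g_X,g_H,g_I)$ occurs in some finite system if and only if*

1. *$g_H=\mathrm N$ implies $g_I=\mathrm N$, and*
2. *$g_H=\mathrm L$ implies $g_X\ne\mathrm P$ and $g_I\ne\mathrm P$.*

*Each of these 16 profiles occurs in a sensorless system with two actions.*

*Proof.* The history determines the I-states, which gives the first condition. Lemma 1 gives the second.

The profiles of sensorless two-action systems are closed under coordinatewise minimum. Given tasks $T_0,T_1$ in disjoint systems $R_0,R_1$, add a new, sole initial state with $b$-edges to the former initial states of $R_b$. Require that, after a first letter $b$, the remaining trace belong to $T_b$. In each grounding, the first two entries reveal $b$, and deleting the first entry leaves the view in $R_b$. Thus the new task is posable, or expressible, exactly when both old ones are.

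The empty task has profile LLL. Its minima with NLL and LLN give the four profiles with $g_H=\mathrm L$. Starting from LPL, we can lower the first coordinate using PPL or NLL, and the third using LPP or LLN. This gives all nine profiles with $g_H=\mathrm P$. The minima of LNN with LLL, PPL and NLL give the last three. ∎

## V. Specifications under two groundings

We now fix the system and compare entire algebras of tasks. It is convenient to work more generally.

**Definition 4 (Translatability).** Consider a finite directed graph with initial vertices, in which each vertex has an *input* label and an *output* label. A *run* is an infinite path from an initial vertex. The graph is *translatable* if every sentence about the output agrees, on all runs, with some sentence about the input.

**Theorem 2.** *Translatability is decidable. In particular, every inclusion between two of $\mathcal E_X,\mathcal E_H,\mathcal E_I$ is decidable for a given finite system.*

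By (T4), an untranslatable sentence can be recognized once it is found. The work lies in finding finite evidence that none exists.

### A. Twins

Let $\Theta$ be the set of sentences true of all runs, regarded as words of vertices. It is decidable by (T2). The *pair graph* consists of the pairs of vertices with equal inputs, with edges taken componentwise.

**Definition 5 (Twin).** A *twin* is a word of pair-graph vertices whose two projections both satisfy $\Theta$. Its two *sides* have a common input, and each has an output.

A twin is discretely ordered, with a first position and no last one. Positions at finite distance from one another form a *block*. The first block carries two runs. Every other block carries a *two-way path*, meaning a $\mathbb Z$-indexed path, in the pair graph.

**Lemma 2.** *A graph is translatable if and only if the outputs $\beta,\beta'$ of every twin satisfy $\beta\equiv\beta'$.*

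*Proof.* If $\psi$ translates $\varphi$, their equivalence belongs to $\Theta$. The sides of a twin agree on $\psi$, and hence on $\varphi$.

Conversely, write $\Theta$ and a primed copy $\Theta'$ in vocabularies sharing only the order and the input predicates. Include in each the definitions of those predicates from its own vertex predicates. The models of $\Theta\cup\Theta'$ are the twins. For an output sentence $\varphi$, compactness gives $\theta\in\Theta$ with
$$\theta\wedge\varphi\models\theta'\to\varphi'.$$
A Craig interpolant is an input sentence. Interpreting both sides as the same run shows that it translates $\varphi$. ∎

We write closed walks without repeating the base vertex at the end.

**Lemma 3 (Splicing).** *Let $MN$ be a twin, where $N$ begins with the vertex $z$. Then $MN'$ is a twin if $N'$ is*

1. *a final segment of a twin, beginning with $z$;*
2. *an infinite path $\sigma$ from $z$ in the pair graph; or*
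3. *$\ell^{\mathbb N}\ell^{-\mathbb N}\sigma$, for such a path $\sigma$ and a closed walk $\ell$ at $z$.*

*Proof.* Fix $k$ and a side, and let $v$ be that component of $z$. By (T3), a sentence of $\Theta$ says the following of every position labelled $v$. The part before it is $\equiv_k$ to a finite word $u$ such that $uv$ begins a run, and the remaining part is $\equiv_k$ to an infinite path from $v$.

In each case, then, the projection of $N'$ is $\equiv_k$ to an infinite path from $v$; the third case uses (T3) again. So the projection of $MN'$ is $\equiv_k$ to a run, for every $k$. ∎

### B. Certificates

In a translatable graph, the two outputs on a block will usually be shifts of each other. The exception is an isolated disturbance that appears on only one side. It can go unnoticed if it follows arbitrarily many identical disturbances. The next definitions describe this situation.

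Fix $n\ge1$. A *break* is a position whose $n$th predecessor exists and has a different label. A *blip* is a $\mathbb Z$-indexed word
$$\gamma=e^{-\mathbb N}\nu e^{\mathbb N},$$
where $e$ and $\nu$ are finite, $e$ is primitive (not a proper power), $|e|$ divides $n$, and $\nu$ begins at the first break of $\gamma$. Its *background* is $e^{\mathbb Z}$.

For $s\ge n$, an *$s$-copy* of $\gamma$ is an occurrence of $\nu$ flanked by $e^s$ on both sides. It begins with a break. It *owns* the breaks in $\nu$ and in the next $n$ positions. Its right flank has no other breaks.

An *$s$-train* is a sequence of $s$-copies of one blip, each beginning at the first break after those owned by its predecessor. A finite gap between consecutive copies equals $e^t$ for some $t\ge s$. Indeed, it begins with $e^s$, continues with period $n$, and ends with the primitive word $e$.

A word *ends with* a train if the last copy owns the word's last break. Given the blip, the breaks then determine the positions of the copies from right to left. We call this *unique parsing*.

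For a set $P$ of pair-graph vertices, *component* means a strongly connected component of the subgraph induced on $P$. The *source* of a two-way path in $P$ is the component containing its left tail. The path is *$D$-balanced* if its outputs differ by a shift of at most $D$ positions.

**Definition 6 (Certificate).** A *certificate* consists of a set $P$, integers $n,D\ge1$, some *marked* components, and a blip $\gamma_K$ for each marked component $K$. Isomorphic blips are given by the same $e,\nu$. With $r_0=|P|+1$ and $s_0=n+|P|$, we require:

- **(C1)** Runs with equal inputs have equal outputs.
- **(C2)** The outputs of finite paths inside a marked component have no breaks.
- **(C3)** Every two-way path in $P$ is $D$-balanced, or has a marked source $K$ and has each output isomorphic to $\gamma_K$ or its background.
- **(C4)** In every twin:
  - (a) all vertices belong to $P$;
  - (b) breaks are cofinal in both outputs or in neither;
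  - (c) if all vertices from some position onward lie in a marked $K$, then both outputs end with an $s_0$-train of $\gamma_K$ of length $r_0$.

We call a twin as in (c) *$K$-final*.

**Lemma 4.** *Every translatable graph has a certificate.*

*Proof.* Let $P$ be the set of vertices occurring in twins. Put $n=|P|!$ and $D=n+|P|^n$. Condition (C4a) is immediate. Lemma 2 gives (C4b). It also gives (C1), since $\mathbb N$-indexed words that agree on all sentences are equal.

*Step 1: closed walks.* For any closed walk $m$ in $P$, splicing gives a twin ending in $m^{\mathbb N}$. Its outputs have the same cofinally occurring finite factors. Hence the two periodic outputs of $m^{\mathbb Z}$ are isomorphic.

*Step 2: marking.* For each component $K$ containing a cycle, fix a closed walk $\ell$ of length $n$ in $K$. A *$K$-path* is a two-way path $\ell^{-\mathbb N}\sigma$ in $P$ whose outputs have finitely many breaks. Here $\sigma$ starts at the base of $\ell$.

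Let $M$ be any twin ending in $\ell^{\mathbb N}$, with outputs $\beta\equiv\beta'$. Let $\pi$ be a $K$-path with outputs $\gamma,\gamma'$. By Lemma 3, $M\pi$ is a twin, so
$$\beta\gamma\equiv\beta'\gamma'\equiv\beta\gamma'.$$
There are three cases.

- If both $\gamma$ and $\gamma'$ have breaks, then $\gamma\cong\gamma'$, because sentences describe every finite neighbourhood of the last break.
- If neither has a break, then they are the outputs of $\ell^{\mathbb Z}$, and Step 1 gives $\gamma\cong\gamma'$.
- Otherwise call $\pi$ *lopsided*. Suppose that only $\gamma$ has breaks, the other case being symmetric. Then $\gamma'$ is the second output of $\ell^{\mathbb Z}$, so $\beta'\gamma'\equiv\beta'$ by (T3). Therefore
$$\beta\gamma\equiv\beta.\tag{1}$$

Mark $K$ if it has a lopsided path, and let $\gamma_K$ be that path's output with breaks. By (1) and the last-break argument, $\gamma_K$ is independent of the path and side, up to isomorphism. Also by (1), its right tail has the same cofinal factors as $\beta$. Both tails therefore come from the output of $\ell^{\mathbb Z}$. So $\gamma_K$ is a blip with that background.

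Iterating (1) gives $\beta\equiv\beta\gamma_K^r$ for all $r$. Thus both outputs of every twin ending in $\ell^{\mathbb N}$ end with an $s_0$-train of $\gamma_K$ of length $r_0$.

*Step 3: (C2).* Suppose that a finite path in a marked $K$ has a break on some side. Extend it to a closed walk $\tau$ at the base of $\ell$. By Step 1, the outputs of $(\tau\ell)^{\mathbb Z}$ have the same number $b>0$ of breaks per period.

Take a lopsided path $\ell^{-\mathbb N}\sigma$. Since $|\ell|=n$, the $K$-path $\ell^{-\mathbb N}\tau\ell\sigma$ has $b$ breaks on one side and more than $b$ on the other. This contradicts Step 2.

*Step 4: (C4c).* Suppose that a twin stays in a marked $K$ from position $i$ onward. Cut it a large finite distance after $i$, and continue inside $K$ to $\ell^{\mathbb N}$. By (C2), neither twin has output breaks from $i+n$ onward. The trains supplied by Step 2 for the new twin lie, with their flanks, before the cut. The original outputs therefore end with the same trains.

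*Step 5: (C3) for $K$-paths.* Lopsided paths and paths without output breaks satisfy (C3). Otherwise the outputs $\gamma,\gamma'$ of $\pi$ are isomorphic. By symmetry, let their first breaks be at $0$ and $d\ge0$, respectively. If $d\le D$, the path is $D$-balanced.

If $d>D$, there are $1\le i<j\le d$ preceded by the same sequence of $n$ vertices. Write $\pi=\pi_1m\pi_2$, where $m$ occupies $[i,j)$. We may repeat $m$ without changing the breaks within any of these pieces.

All breaks on the second side lie in $\pi_2$, while the first side has a break in $\pi_1$. Suppose that the first side also had a break in $m\pi_2$. Passing to $\pi_1mm\pi_2$ would then increase the distance between the first and last breaks on the first side only. This contradicts Step 2.

Hence $\pi_1m^{\mathbb N}$ is a lopsided $K$-path. Its first output is $\gamma$, since both words continue the output of $\pi_1$ with period $n$. So $K$ is marked and $\gamma'\cong\gamma\cong\gamma_K$.

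*Step 6: (C3) in general.* Let $\pi$ be any two-way path in $P$, with source $K$. For large $j$, its restriction to $[-j,j]$ extends to a $K$-path. On the left, connect from $\ell$ inside $K$. On the right, continue to a simple cycle and repeat it.

These $K$-paths converge pointwise to $\pi$. Both alternatives in (C3) pass to the limit: there are only finitely many permitted shifts, and a limit of shifts of a blip or its background is again one of these. ∎

The certificate mentions only trains of one fixed length and flank size. Splicing removes both restrictions.

**Lemma 5.** *Fix a certificate. If a block $g$ of a twin has marked source $K$, then the part of each output before $g$ ends with an $s$-train of $\gamma_K$ of length $r$, for all $r\ge1$ and $s\ge n$.*

*Proof.* We first show that the outputs of every $K$-final twin end with such trains.

For $s=s_0$, use induction on $r\ge r_0$, starting from (C4c). In a final train of length $r$, two copies begin at positions $i<j$ carrying the same vertex of $P$. Removing $[i,j)$ gives a $K$-final twin. Its output ends with a shorter train, preceded by the same word as the original train. By the induction hypothesis and unique parsing, the shorter train extends to the left by one copy. That copy and its flanks lie in the unchanged prefix, so it also extends the original train.

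Next, every gap in these trains is infinite. Otherwise some gap is $e^t$ with finite $t\ge s_0$. Two of its first $|P|+1$ factors begin at the same vertex, so splicing removes between $1$ and $|P|$ factors. Repeat until $n\le t<s_0$. The copies still form a final $n$-train in a $K$-final twin. By the previous paragraph and unique parsing, they form an $s_0$-train, contradicting $t<s_0$.

Each copy thus has infinite periodic stretches on both sides, and is an $s$-copy for every $s$.

Finally, cut the given twin at a position of $g$ that lies in $K$, and continue forever inside $K$. The result is $K$-final. By (C2), its last block has no output breaks, so its final trains lie in the part before $g$. ∎

**Lemma 6.** *A graph with a certificate is translatable.*

*Proof.* Fix $k$ at least as large as the rank of a sentence saying that breaks are cofinal. Put $r=2^k$. Choose $s\ge 2^k$ with $s\ge 2n+|\nu|$ for every blip in the certificate. Copies and trains now mean $s$-copies and $s$-trains of these blips.

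The $s-n$ positions before a copy contain no break. Hence no copy begins at a break owned by an earlier copy. If two copies begin at the same position, their blips agree on an interval containing all their breaks and the preceding $n$ positions, so the blips are equal. Thus each break has at most one owner, and a later copy begins after the right flank of an earlier one. In particular, a blip contains exactly one copy.

Call a copy *surplus* if it ends a train of length $r+1$. For a word $\beta$, let $\hat\beta$ result from simultaneously deleting the factors $\nu$ of all surplus copies. The deleted positions are first-order definable.

*Claim A: the outputs of a twin satisfy $\hat\beta\cong\hat\beta'$.*

Call a block *balanced* if it is the first block or is $D$-balanced. On each balanced block, fix an isomorphism between the outputs, using (C1) for the first block.

On an unbalanced block, each output is $\gamma_K$ or its background, by (C3). Lemma 5 makes the copy in $\gamma_K$ surplus. Both outputs therefore reduce to the background.

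It remains to show that the isomorphisms on balanced blocks preserve surplus copies. Suppose that a copy of $\gamma$ on the first side begins at $i$ in a balanced block, and ends a train of length $r+1$ beginning at $j$. Let $i'$ be the position corresponding to $i$ on the second side. If all blocks meeting $[j,i]$ are balanced, their isomorphisms transport the train.

Otherwise, let $g$ be any unbalanced block meeting $[j,i]$, with source $K$. Then $\gamma_K=\gamma$. If $g$ contains $j$, this holds because its output contains a copy of $\gamma$. If not, the last break before $g$ is owned by a copy of $\gamma$ and, by Lemma 5, by a copy of $\gamma_K$.

Fix one such $g$. On the second side, every break in or after $g$ and before $i'$ is owned by a copy of $\gamma$. This follows from the isomorphisms on balanced blocks, and from the preceding paragraph on the others. We can therefore extend a train backward from $i'$, one copy at a time. (The theory $\Theta$ ensures that a position with an earlier break has a latest earlier break.) Either we obtain $r+1$ copies, or we reach the last break before $g$ and Lemma 5 supplies the rest. So the copy at $i'$ is surplus. Symmetry proves Claim A.

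*Claim B: over $\mathbb N$-indexed words $\beta$, every sentence of rank $k$ is equivalent to a Boolean combination of "$\beta$ has cofinal breaks" and sentences about $\hat\beta$.*

Maximal trains, including their last right flanks, occupy disjoint intervals. A finite one of length $m>r$ reads $\nu e^{t_1}\cdots\nu e^{t_m}$, with every $t_j\ge s$. By (T3), it is $\equiv_k(\nu e^s)^r$ both before and after deletion. Thus $\beta\equiv_k\hat\beta$ if there is no infinite train.

If there is an infinite train of $\gamma$, then $\hat\beta$ ends in $e^s\nu e^{\mathbb N}$, and (T3) gives $\beta\equiv_k\hat\beta\gamma^{\mathbb N}$. This case occurs exactly when $\beta$ has cofinal breaks and $\hat\beta$ does not. The owner of the last break of $\hat\beta$ identifies $\gamma$. This proves Claim B.

The equivalences in Claim B are sentences true of all runs, so they hold on both sides of any twin. Claim A and (C4b) now give $\beta\equiv_k\beta'$. Since $k$ was arbitrarily large, Lemma 2 applies. ∎

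### C. The algorithm

*Proof of Theorem 2.* Run two searches in parallel.

The first enumerates output sentences $\varphi$. The inputs of runs satisfying $\varphi$ form an $\omega$-regular language, as do the inputs of runs violating it. Use (T4) to test whether a sentence separates them. Answer "no" if none does.

The second enumerates candidate certificates and formal proofs. Conditions (C1)–(C3) are decidable by (T2). Condition (C4) says that one sentence follows from the decidable set of axioms for twins, so it has a finite proof whenever it holds. Answer "yes" on finding a certificate with such a proof.

By Lemmas 4 and 6, exactly one search succeeds.

For a system $R$, take as vertices the tuples $(x,a,x',B)$ with $x\xrightarrow{a}x'$ and $B\subseteq X$. Such a vertex is initial if $x\in X_0$ and $B=X_0a$. Its successors are the vertices $(x',a',x'',Ba')$. Runs correspond to traces, and the labels $x$, $a$ and $B$ give the three groundings. By (T1), each inclusion is an instance of translatability. ∎

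## VI. Specifications under three groundings

A task posable over both states and histories is unaffected by changing the letters while keeping the states, or the reverse. Alternating these changes can simulate a computation.

**Theorem 3.** *Deciding whether a finite system has a task in row $110$ is $\Sigma^0_1$-complete. The same holds for row $101$. Both statements hold for systems with one action and two observations.*

*Proof.* For membership in $\Sigma^0_1$, enumerate state formulae. By (T2) and (T4), we can compute the row of the task defined by each.

For hardness, we reduce from Post's correspondence problem [15], which is $\Sigma^0_1$-complete. An instance is a nonempty list of pairs $(g_j,g'_j)$ of nonempty binary words. A solution is a nonempty index sequence with $g_{j_1}\cdots g_{j_t}=g'_{j_1}\cdots g'_{j_t}$.

*Boards.* A *cell* consists of three bits: a level (upper or lower), a symbol, and a mark. A *board* spells out $g_{j_1},g'_{j_1},\dots,g_{j_t},g'_{j_t}$ for some $t\ge1$, using upper cells for unprimed words and lower cells for primed ones. Its marked cells are the first $p$ upper cells and the first $q$ lower cells, for some $p,q$.

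A *move* marks the next upper cell if $p+q$ is even, and the next lower cell otherwise, provided that cell exists. Every board has at most one successor and one predecessor, so the boards fall into finite *chains*. A board is *good* if:

1. it has a predecessor or is entirely unmarked;
2. it has a successor, or is entirely marked with $p+q$ even; and
3. when $p+q$ is even and $p,q\ge1$, its last marked upper and lower cells have the same symbol.

The good boards form a regular language. A chain consisting entirely of good boards passes through $(p,q)=(0,0),(1,0),(1,1),\dots$ and verifies a solution. Conversely, every solution gives such a chain.

Encode any word of cells $v=v_1\cdots v_d$ by
$$\langle v\rangle=1\,(1v_1)\cdots(1v_d)\,0.$$
No code is a proper prefix of another.

*The system.* Any finite graph with edge letters $0,1$ and no dead ends defines a system with one action and two observations. For $S\in\{S_0,S_{01}\}$, let $R[S]$ consist of a switch and three further parts. Each further part has one initial state, and these are the only initial states. An edge that *enters the switch* leads to every state that is initial in $S$.

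- The *scribe* reads a code deterministically, storing the last bit in its state. The edge completing the code enters the switch.
- The *mover* reads patterns. For each move $v\to v'$, form a pattern by replacing with $*$ the one bit where $\langle v\rangle$ and $\langle v'\rangle$ differ. The patterns form a regular language. Use a deterministic automaton for it that has no useless states and stores the last symbol read. Each $*$-edge carries both letters. The edge completing a pattern enters the switch.
- The *drain* has a first edge carrying both letters. This leads to a deterministic automaton without dead ends whose infinite paths read exactly those $w$ for which $1w$ does not begin with the code of a good board. The drain's initial state also has a $0$-edge to a state with loops on both letters.

Every binary sequence is a history. Call two histories *linked* if they share a state trace. A task posable over both states and histories cannot distinguish linked histories.

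*If there is no solution.* The drain links all histories beginning with $0$. It also links $1w$ to $0w$, unless $1w$ begins with the code of a good board. Given $\langle v\rangle w$ with $v$ good, the mover connects it by a sequence of links to some $\langle v'\rangle w$ with $v'$ not good.

All histories are therefore connected. Only the empty and full tasks are posable over both states and histories. A task in row $110$ or $101$ would be posable over both, so neither row occurs.

*If there is a solution.* Fix a chain $C$ of good boards, whose codes have length $m$. For a set $L$ of binary sequences, let $T_L$ consist of the traces with history $\langle v\rangle w$, where $v\in C$ and $w\in L$.

The drain cannot read these codes. Each such trace passes through the scribe or mover and then enters the switch, with $\iota_m$ equal to the initial set of $S$. Its states determine $w$, and determine $v$ up to one move. So $T_L$ is state-posable.

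Take $S=S_{01}$ and $L=\mathrm{First}$. The task depends on only $m+1$ letters. It is history-expressible, and hence state-expressible by Lemma 1. The I-states do not depend on $w$, so the task lies in row $110$.

Now take $S=S_0$ and $L=\mathrm{Even}$. Whether the history begins with a code from $C$ is determined by the first $m+1$ states. It is also determined by $\iota_1,\dots,\iota_m$: the scribe displays the first $m-1$ letters, and its absence from $\iota_m$ shows that the last is $0$. In either grounding, conjoin this finite test with "eventually always switch state $0$". This expresses $T_L$. The histories $\langle v\rangle1^j0^{\mathbb N}$ show that no history formula does, so the task lies in row $101$. ∎

## VII. Punchline: The limits for a given robot

**Theorem 4.** *Each of the seven rows occurs in some finite system. The problem of whether it occurs in a given finite system has the following status.*

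| State | Act./Obs. | I-state | Reported in [1] | Occurs | For a given system |
|:-:|:-:|:-:|:-:|:-:|---|
| 0 | 0 | 1 | No | Yes | Decidable |
| 0 | 1 | 0 | Yes | Yes | Decidable |
| 0 | 1 | 1 | Yes | Yes | Decidable |
| 1 | 0 | 0 | Yes | Yes | Decidable |
| 1 | 0 | 1 | No | Yes | $\Sigma^0_1$-complete |
| 1 | 1 | 0 | No | Yes | $\Sigma^0_1$-complete |
| 1 | 1 | 1 | Yes | Yes | Always occurs |

*Proof.* Theorem 1 shows that all rows occur. Theorem 3 covers $101$ and $110$. The empty task lies in row $111$.

A row with a single $1$ asks whether one algebra $\mathcal A$ has a member outside both of the others, $\mathcal B$ and $\mathcal C$. This holds exactly when $\mathcal A\not\subseteq\mathcal B$ and $\mathcal A\not\subseteq\mathcal C$. Indeed, given $T\in\mathcal A\setminus\mathcal B$ and $T'\in\mathcal A\setminus\mathcal C$, one of $T$, $T'$ and their symmetric difference lies outside both. Theorem 2 decides the two inclusions.

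Row $011$ occurs exactly when two traces have the same states but different I-states. If such traces differ at $\iota_k$, fixing the value of $\iota_k$ gives a task that is not state-posable. It is expressible over I-states, and also over histories because it depends on only $k$ letters. If no such traces exist, every I-state-posable task is state-posable, and Lemma 1 excludes the row. The criterion is decidable by (T2). ∎

**Remark 1.** Lemma 5 of [1] asserts that state-expressible, history-posable tasks are history-expressible. Lemma 6 of [1] asserts that tasks posable over states and histories are I-state-posable. They hold for $R[S_0]$ and $R[S_{01}]$, respectively, exactly when the Post instance has no solution. Hence no decidable condition characterizes the systems for which either assertion is true. Corollary 2 of [1] asserts $\mathcal E_I\subseteq\mathcal E_H$, which Theorem 2 can test on any finite system.

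## VIII. Conclusion and Outlook

For a finite robot model, an algorithm can tell whether one grounding may replace another without losing any LTL task. No algorithm can tell whether the I-states capture every task that both states and histories express.

Two questions remain. The algorithm of Theorem 2 uses parallel searches, and we have not bounded its running time. Also, the undecidability proof uses a binary sensor. We do not know whether rows $110$ and $101$ are decidable for sensorless robots.
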